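# The Price of Preference Feedback in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from human feedback (RLHF) uses either cardinal feedback, where a person rates one trajectory, or dueling feedback, where a person compares two. Existing theory suggests that the two are equally hard, but it covers only special model classes or special algorithms. We determine the worst-case gap over all model classes, up to logarithmic factors. Suppose that some algorithm reaches average regret $\varepsilon$ after $n\ge\varepsilon^{-2}$ rated episodes, with a fixed number $p$ of labels per episode and trajectory rewards from a class $\mathcal F$. We convert it into an algorithm that reaches average dueling regret $O(\varepsilon)$ after $\widetilde O(n^{1+p/2}\log|\mathcal F|)$ duels. The reduction is black-box and assumes nothing about the dynamics. We then prove a matching lower bound against every dueling algorithm. In the standard case $p=1$, preferences therefore raise sample complexity to the power $3/2$ and turn $\sqrt T$ regret into $T^{2/3}$, in the worst case. We trace the loss in the exponent to one cause: for every class, dueling feedback is equivalent to cardinal feedback with an unknown additive baseline, up to a factor $\widetilde O(\log|\mathcal F|)$. Finally, we show that $T^{2/3}$ is the minimax dueling rate under bounded eluder dimension, which refutes a previously claimed $\sqrt T$ bound.

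## 1 Introduction

RLHF trains an agent from judgments about its behavior (Christiano et al., 2017; Ouyang et al., 2022). These judgments may be *cardinal*, such as a good/bad rating of one output, or *dueling*, such as a choice between two outputs. Comparisons are often easier to collect, so it matters how much is lost by using them.

The existing answers are encouraging. Ailon et al. (2014) reduce dueling bandits with a linear link to ordinary bandits. Wang et al. (2023) reduce preference-based RL to robust reward-based RL, using repeated comparisons and a bound on an eluder dimension. Kausik et al. (2024) introduce RL with partially observed reward states (PORRL), in which rewards depend on the whole history and feedback arrives at $p$ points of an episode. They show that the obvious black-box reduction fails, and give a white-box reduction for optimistic algorithms.

These results leave the general question open. A problem can be easy to learn from ratings for reasons that neither optimism nor the eluder dimension captures, and it is unclear whether such a problem remains easy under comparisons. We ask:

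> *If a problem can be learned from $n$ ratings, by any method, how many comparisons does it need? Can the method itself be reused?*

**Contributions:**

- **A black-box reduction for every model class:** In Section 3.1, we convert any cardinal algorithm that uses $n$ episodes into a dueling algorithm that uses $\widetilde O(n^{1+p/2}\log|\mathcal F|)$ duels. This holds for both regret and sample complexity. Each pair of trajectories is labeled only once.
- **An equivalence:** In Section 3.2, we show that learning from duels and learning from ratings with an unknown baseline reduce to each other, at a cost of $\widetilde O(\log|\mathcal F|)$.
- **A matching lower bound:** In Section 4.1, we show that $n^{1+p/2}\log|\mathcal F|$ is optimal up to logarithms, even for algorithms designed for the class at hand.
- **The minimax rate under bounded eluder dimension:** In Section 4.2, we show that this rate is $\widetilde\Theta(T^{2/3})$. The lower bound holds at eluder dimension two, and contradicts Corollary 1 of Kausik et al. (2024).
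- **Practical implications:** Section 5 collects the lessons for the design of RLHF pipelines.

### 1.1 Related Work

**Reductions from preferences to rewards.** Our outer loop, which duels against a mixture of earlier policies over doubling epochs, comes from the Doubler algorithm of Ailon et al. (2014). Placing a learned reward model between the human and an RL algorithm goes back at least to Christiano et al. (2017), and is analyzed by Wang et al. (2023). The latter also observe that adding an unknown constant to a reward class matters, and bound the eluder dimension of the enlarged class with an extra factor $1/\varepsilon$. Lu et al. (2026) give a reduction for online convex optimization. Remark 2 compares the guarantees for RL and bandits.

**Algorithms for specific classes.** Saha et al. (2023) bound dueling regret for linear trajectory rewards. Chen et al. (2025) give sample complexity bounds under coverability. They also separate outcome feedback from per-step rewards, and our example in Section 4.2 borrows their idea of letting the weaker feedback cancel the informative part of a generalized linear reward. Ben Yahmed et al. (2026) and Zhang et al. (2026) improve the dependence on the curvature of the link in dueling bandits.

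**Regression oracles and hidden context.** We use online regression oracles in the manner of Foster and Rakhlin (2020) and Saha and Krishnamurthy (2022). Stopping a learner that violates its promised regret is an idea from model selection (Abbasi-Yadkori et al., 2020). Siththaranjan et al. (2024) and Gölz et al. (2025) show that comparisons can conceal unobserved variation in utilities. Our main lower bound uses a pseudorandom version of this effect.

## 2 Defining the Price of Preferences

### 2.1 Models

Let $\Gamma$ be a countable set of trajectories and $\Pi$ a set of policies. Policies may depend on the history of the episode, but not on its labels. A *model* is a pair $(\mathbb P,f)$. The dynamics $\mathbb P$ assign a law $\mathbb P^\pi$ on $\Gamma$ to each policy. The function $f=(f_1,\dots,f_p):\Gamma\to[-1,1]^p$ gives the rewards at the $p$ feedback times. Write

$$V(\pi)=\mathbb E_{\tau\sim\mathbb P^\pi}\sum_{h=1}^p f_h(\tau),\qquad V^\star=\sup_{\pi\in\Pi}V(\pi),\qquad \bar f(\tau,\tau')=f(\tau)-f(\tau').$$

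The learner knows a class $\mathcal M$ that contains the true model. Let $\mathcal F$ be the set of reward functions occurring in $\mathcal M$, and $\mathcal F_h$ the set of their $h$-th coordinates. A mixture of policies is played by drawing one component at the start of the episode.

We place no condition on $\mathcal M$. The dynamics may be non-Markovian or partially observed, and may be coupled to the rewards. PORRL with deterministic internal states is a special case.

### 2.2 Cardinal and Dueling Feedback

**Definition 1.** Under *cardinal feedback*, the learner plays $\pi_t$ and observes $\tau_t\sim\mathbb P^{\pi_t}$ with independent labels $\mathrm{Ber}(\sigma(f_h(\tau_t)))$, $h\in[p]$. Under *dueling feedback*, it plays $(\pi_t,\pi_t')$ and observes independent trajectories $\tau_t,\tau_t'$ with independent labels $\mathrm{Ber}(\sigma(\bar f_h(\tau_t,\tau'_t)))$. The regrets are

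$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(V^\star-V(\pi_t)\big),\qquad \mathrm{Reg}_D(T)=\sum_{t=1}^T\Big(V^\star-\frac{V(\pi_t)+V(\pi'_t)}2\Big).$$

We call independent labels $\mathrm{Ber}(\sigma(y_h))$, $h\in[p]$, *labels with parameter $y$*.

**Assumption 1.** The link $\sigma:[-3,3]\to(0,1)$ is known and increasing. There are $\lambda,\kappa\ge1$ such that for all $r,r'$,

$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(r))\,\|\,\mathrm{Ber}(\sigma(r'))\big)\le\lambda(r-r')^2,\qquad |r-r'|\le\kappa|\sigma(r)-\sigma(r')|.$$

We assume this throughout. The logistic (Bradley–Terry) link satisfies it with $\lambda=1$ and $\kappa=23$. If the link is unknown or has flat parts, the optimal policy may be unidentifiable (Wang et al., 2023). The notation $\widetilde O$ hides logarithms and the dependence on $\lambda,\kappa$.

Subtracting a constant vector from $f$ changes neither the regret nor the dueling labels. It does change the cardinal labels.

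**Definition 2.** A cardinal regret guarantee is *baseline-free* if it holds for every model in $\mathcal M$ and every unknown $b\in[-1,1]^p$, when the labels have parameter $f(\tau)-b$.

Let $N(\varepsilon)$ be the least $n\ge1$ for which some cardinal algorithm has $\mathbb E\,\mathrm{Reg}(n)\le\varepsilon n$ on all of $\mathcal M$. Define $N_+(\varepsilon)$ in the same way for baseline-free guarantees, and $N_D(\varepsilon)$ for dueling regret. Our goal is to relate these three quantities.

### 2.3 Online Reward Models

**Definition 3.** An *online reward model* outputs a function $g_t:\Gamma^2\to[-2,2]^p$ before the $t$-th labeled pair is given to it. It has *error $d\ge1$* at horizon $T$ if, for every $f\in\mathcal F$ and every adaptively chosen sequence of at most $T$ pairs,

$$\mathbb E\sum_t\|g_t(\tau_t,\tau_t')-\bar f(\tau_t,\tau_t')\|_2^2\le d.$$

Let $d_{C,h}$ be the logarithm of the sup-norm covering number of $\mathcal F_h$ at scale $1/T$. The following is standard, and is proved in Appendix A.

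**Lemma 1.** *Exponential weights has error $d=2\kappa^2\sum_h(d_{C,h}+\lambda)$.*

In particular, $d=O(1+\log|\mathcal F|)$ when $p,\lambda,\kappa$ are fixed. Even with such a model, a reduction faces three obstacles:

- **The baseline is invisible.** A cardinal algorithm may rely on the absolute level of the rewards, which no duel reveals.
- **Ratings cannot be simulated exactly.** A trajectory may never recur, and one comparison through a nonlinear link gives no unbiased estimate of its reward. An arbitrary algorithm need not tolerate bias.
- **Failed attempts cost regret.** An algorithm that receives wrong labels may behave badly, and both sides of every duel are charged.

## 3 A Black-Box Reduction from Dueling to Cardinal Feedback

### 3.1 Reusing an Arbitrary Cardinal Algorithm

Let Alg be a cardinal algorithm with $\mathbb E\,\mathrm{Reg}(n)\le R$ on $\mathcal M$. We run many fresh copies of Alg on synthetic labels produced by *one shared* reward model. The total squared error of that model is $d$, so among many more than $d$ copies, a typical copy sees only a small constant total error. Label noise hides an error of this size. The whole interaction of that copy is then close in total variation to a real one, however Alg works.

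The same reasoning shows that the baseline only has to be guessed to accuracy about $n^{-1/2}$. Divide $[-1,1]^p$ into $\lceil20\sqrt{\lambda pn}\rceil^p$ equal cubes, and let $\mathcal C$ be the set of their centers. If the guarantee of Alg is baseline-free, take $\mathcal C=\{0\}$ instead. Set

$$J=|\mathcal C|,\qquad m=\lceil4000\lambda(d+\log 2J)\rceil,\qquad K=3204\lambda pJm,\qquad L=20R+60p\sqrt n.$$

**Algorithm 1: Black-box reduction from dueling to cardinal feedback**

1. Initialize the reference policy $\mu$ arbitrarily.
2. **For** each epoch $\ell=1,2,4,\dots,2^{\lfloor\log_2n\rfloor}$:
   1. Reset the reward model. It is shared by all runs of this epoch.
   2. **For** each $c\in\mathcal C$, perform $m$ *runs* of the following form.
      - Play $w=\lceil1600\lambda p\ell\rceil$ duels $(\mu,\mu)$. Keep one trajectory from each as a *bank* $\rho_1,\dots,\rho_w$, and discard everything else. Start a fresh copy of Alg.
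      - **For** $t=1,\dots,\ell$:
        - Get $\pi_t$ from the copy and $g_t$ from the reward model. Play $(\pi_t,\mu)$, and give the labeled pair $(\tau_t,\tau_t')$ to the reward model.
        - Give the copy $\tau_t$ and synthetic labels with parameter $\hat y_t=c+\frac1w\sum_{i}g_t(\tau_t,\rho_i)$.
        - Add $\sum_hg_{t,h}(\tau_t,\tau'_t)$ to the *score* of the run, which starts at zero. **Abort** the run if its score is below $-L$.
   3. Choose the $c$ whose runs have the largest total score. List the policies $\pi_t$ of those runs, and pad the list to length $m\ell$ with copies of $\mu$. Replace $\mu$ by the uniform mixture over this list.
3. Play $(\mu,\mu)$ in all remaining duels.

**Theorem 1 (Regret reduction).** *Suppose that* Alg *has $\mathbb E\,\mathrm{Reg}(n)\le R$ on $\mathcal M$, and that the reward model has error $d$ at a horizon $T\ge Kn$. Then on every model in $\mathcal M$, Algorithm 1 satisfies*

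$$\mathbb E\,\mathrm{Reg}_D(T)\le L\Big(\frac{8T}n+5K\log_2 2n\Big).$$

Apart from calls to Alg and to the reward model, the algorithm only samples, adds and averages. Its overhead is polynomial in $T$. A simpler version applies to algorithms that only promise a good final policy.

**Theorem 2 (Sample complexity reduction).** *Suppose that on $\mathcal M$,* Alg *returns an $\varepsilon$-optimal policy with probability at least $19/20$ after $n$ cardinal episodes. Given a reward model of error $d$, a dueling algorithm returns a $2\varepsilon$-optimal policy with probability at least $2/3$ after at most $K(n+p/\varepsilon^2)$ duels. Here $\mathcal C$ is the full grid.*

**Challenges:** The error guarantee of the reward model holds in the real process, while the guarantee of Alg holds in an ideal one. We connect them through two stopped hybrid processes. We also cannot tell which runs received accurate labels. The abort rule makes this unnecessary: a bad run is on average little worse than the reference, so averaging over runs shrinks the suboptimality of the reference geometrically. The proofs are in Appendix B.

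**Remark 1 (Other rating noise).** The proofs of Theorems 1 and 2 use only the KL bound on the cardinal side. They apply unchanged if Alg expects rewards with Gaussian noise of a known positive variance.

**Remark 2 (Comparison to past results).** The main guarantees of Ailon et al. (2014) need a linear link and a base algorithm that accepts shifted rewards. The interface of Wang et al. (2023) needs a robust base algorithm and many labels on the same pair. It bounds sample and query complexity, the latter through the eluder dimension of the shifted class. The reduction of Kausik et al. (2024) needs the confidence sets or bonuses of an optimistic algorithm. Theorem 1 needs none of these. On particular classes, such as linear rewards, specialized methods have better dependence on the dimension.

### 3.2 Preferences Are Ratings with an Unknown Baseline

For baseline-free algorithms we have $J=1$, and the power of $n$ disappears from $K$. The reduction also works in reverse.

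**Theorem 3 (Converse reduction).** *Suppose that a dueling algorithm has $\mathbb E\,\mathrm{Reg}_D(n)\le R$ on $\mathcal M$. Define $K$ and $L$ as above, with $J=1$ and $d=4\kappa^2\sum_h(d_{C,h}+\log T+\lambda)$. If $T\ge Kn$, there is a cardinal algorithm with the baseline-free guarantee*

$$\mathbb E\,\mathrm{Reg}(T)\le 4L\Big(\frac{8T}n+5K\log_2 2n\Big).$$

**Corollary 1 (The price of preferences).** *Fix $p$, and let $2\le|\mathcal F|<\infty$. For an absolute constant $C$,*

$$N_D(C\varepsilon)=\widetilde O\Big(\log|\mathcal F|\cdot\big(N(\varepsilon)+\varepsilon^{-2}\big)^{1+p/2}\Big).\tag{1}$$

*Moreover,*

$$N_D(C\varepsilon)=\widetilde O\big(\log|\mathcal F|\cdot(N_+(\varepsilon)+\varepsilon^{-2})\big),\qquad N_+(C\varepsilon)=\widetilde O\big(\log|\mathcal F|\cdot(N_D(\varepsilon)+\varepsilon^{-2})\big).$$

**Corollary 2 (Square-root regret).** *Fix $p$. Suppose that expected cardinal regret $\sqrt{Dn}$ is achievable at every horizon $n$, where $D\ge1$. Then Algorithm 1 achieves*

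$$\mathbb E\,\mathrm{Reg}_D(T)=\widetilde O\Big(\sqrt D\,d^{\frac1{p+2}}\,T^{\frac{p+1}{p+2}}\Big).\tag{2}$$

*If the cardinal guarantee is baseline-free, it achieves $\widetilde O(\sqrt{DdT})$.*

For reward classes with $d_{C,h}=O(\log T)$, Theorem 3 and Corollary 2 give an exact criterion. Dueling regret $\widetilde O(\sqrt T)$ is achievable if and only if baseline-free cardinal regret $\widetilde O(\sqrt T)$ is achievable.

## 4 Preferences Are Harder than Ratings

### 4.1 The Reduction Is Optimal

Algorithm 1 tries every baseline, and restarts about $d$ times for each. Both costs are necessary, and they do multiply.

**Theorem 4 (Lower bound).** *Let $\sigma$ be logistic and $\gamma\in(0,1/4]$. Let $p\ge1$ and $n\ge\gamma^{-2}$ be integers, and let $d\ge2$ be a power of two. There is a class with known tabular dynamics, horizon $p+1$ and $\log|\mathcal F|=O(d\log d+p\log n)$ that has the following properties.*

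1. *Every policy is $\gamma$-optimal. A cardinal algorithm finds an optimal policy with probability at least $1-\delta$ in $O(n\log d\cdot\log(pnd/\delta))$ episodes.*
2. *For every $T\le dn^{1+p/2}/64$, every dueling algorithm has $\mathbb E\,\mathrm{Reg}_D(T)\ge3\gamma T/8$ on some model. If it returns a policy after $T$ duels, then on some model that policy is at least $\gamma/2$-suboptimal with probability at least $3/4$.*

To compare with (1), take $\varepsilon=\gamma/(3C)$. Exploring and then committing gives $N(\varepsilon)=\widetilde O(n)$, while $N_D(C\varepsilon)>dn^{1+p/2}/64$ and $\log|\mathcal F|=\widetilde O(d)$. So (1) is tight up to logarithms, and so is Theorem 2.

To compare with (2), put $D=\gamma^2n$. The cardinal regret at any horizon $n'$ is at most $\gamma\min\{n',\widetilde O(n)\}=\widetilde O(\sqrt{Dn'})$. At $T=\lfloor dn^{1+p/2}/64\rfloor$, the dueling lower bound has the order of (2).

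The construction, in Appendix C, hides the best action behind three clues. The first is written in the baseline. The second is written in a rare, pseudorandom spread of the rewards. A rating detects this spread through the curvature of the link, while a comparison averages it out. The third clue must be found by ordinary bandit search.

**Remark 3 (Stochastic internal states).** Suppose that the pseudorandom signs in the construction are replaced by a fresh hidden sign in each episode. The proof still applies, and the logarithm of the class size drops to $O(\log d+p\log n)$. Taking $d=2^r$ gives a gap that is exponential in $r$, already for $p=1$. So the requirement that rewards be functions of the observed trajectory cannot be dropped from (1).

The factor $\log|\mathcal F|$ is the cost of labeling each pair only once. The power of $n$ remains under a more generous protocol.

**Proposition 1 (Repeated comparisons).** *Let $\sigma$ be logistic, and allow the learner to request fresh labels on any two stored trajectories. Then the accuracy and success probability of Theorem 2 can be achieved with no reward model, using $O(J(n+p^2\varepsilon^{-2}\log2J))$ episodes and an expected $O(p)$ labels per episode. Conversely, for $n\ge\gamma^{-2}\ge16$, some class that is solvable from $\widetilde O(n)$ cardinal episodes needs $\Omega(n^{1+p/2})$ comparison labels to reach suboptimality below $\gamma/2$ with probability $2/3$.*

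### 4.2 The Minimax Rate under Bounded Eluder Dimension

A point $x$ is *$\omega$-independent* of $x_1,\dots,x_k$ if two functions $u,u'$ in the class satisfy $\sum_i(u-u')(x_i)^2\le\omega^2$ and $|(u-u')(x)|>\omega$. The eluder dimension $\dim_E(\cdot,\omega)$ is the length of the longest sequence in which, for some $\omega'\ge\omega$, every point is $\omega'$-independent of its predecessors (Russo and Van Roy, 2013). Let $d_E,d_C\ge1$ be upper bounds on $\dim_E(\mathcal F_h,1/T)$ and $d_{C,h}$ for all $h$.

Consider unknown Markov dynamics with $S$ states, $A$ actions and horizon $H$. Here cardinal regret is $\widetilde O(\sqrt T)$, up to a polynomial in these parameters (Kausik et al., 2024). Dueling regret is not.

**Theorem 5 (Eluder classes).**

1. *Let $\sigma$ be logistic and $T\ge512$. There is a class with $S=p=1$, $A=2$, $H=O(\log T)$, $|\mathcal F|=2^H$ and eluder dimension at most $2$ at every scale, on which every algorithm has worst-case $\mathbb E\,\mathrm{Reg}_D(T)\ge T^{2/3}/40$.*
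2. *For every tabular class and every $p$, some algorithm achieves*

$$\mathbb E\,\mathrm{Reg}_D(T)=\widetilde O\Big(p^{5/3}d_E^{1/2}d_C^{5/6}\,T^{2/3}+\mathrm{poly}(H,S,A)\sqrt{d_CT}\Big).$$

**Remark 4 (A correction).** Lemma 2 of Kausik et al. (2024) states that $\dim_E(\bar{\mathcal F},\omega)\le9\dim_E(\mathcal F,\omega/2)$, where $\bar{\mathcal F}=\{\bar f:f\in\mathcal F\}$. Their Corollary 1 deduces $\sqrt T$ dueling regret. The proof of the lemma uses $a^2+b^2\le2(a+b)^2$, which fails when $b=-a\ne0$. The class in part 1 refutes both statements (Appendix D.1). This does not affect their cardinal results, or their reduction when stated in terms of $\bar{\mathcal F}$.

## 5 Conclusions and Future Work

We have shown that the worst-case price of replacing $n$ ratings by comparisons is $\widetilde\Theta(n^{1+p/2}\log|\mathcal F|)$, for fixed $p$ and $n\ge\varepsilon^{-2}$. One black-box reduction attains it. The extra power of $n$ pays for the unknown baseline, and the factor $\log|\mathcal F|$ pays for labeling each pair once.

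The analysis suggests three lessons for practice.

- An RL method that is insensitive to constant reward shifts keeps its $\sqrt T$ rate under preferences. Methods that use absolute reward levels may lose it, and the possible loss grows with the number of feedback points.
- The reward model needs no exploration bonus of its own. With noisy synthetic labels and restarts, the exploration of the RL method is enough.
- Asking again about the same pair can be more informative than asking about a new pair.

Several questions remain. We do not know whether the factor $\log|\mathcal F|$ is necessary in the baseline-free equivalence. Our bounds do not transfer rates faster than $\sqrt n$. Finally, we compare independently generated trajectories. When both share a random prompt, the invisible baseline is a function of the prompt, and its price remains to be determined.

## A Online Reward Models

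**Proof of Lemma 1.** Fix $h$ and a $1/T$-cover of $\mathcal F_h$ by functions with values in $[-1,1]$. Each $u$ in the cover defines an expert that predicts $q_t^u=\sigma(u(\tau_t)-u(\tau_t'))$. Let $o_t$ be the $h$-th label.

The square loss on $[0,1]$ is $1/2$-exp-concave. Hence the exponentially weighted average $q_t$ satisfies

$$\sum_t(q_t-o_t)^2\le\sum_t(q_t^u-o_t)^2+2d_{C,h}$$

for every $u$ and every sequence (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

Let $q_t^\star=\sigma(\bar f_h(\tau_t,\tau'_t))$ be the conditional mean of $o_t$. Subtract $\sum_t(q^\star_t-o_t)^2$ from both sides and take expectations. This gives

$$\mathbb E\sum_t(q_t-q_t^\star)^2\le\mathbb E\sum_t(q_t^u-q_t^\star)^2+2d_{C,h}.$$

By Pinsker's inequality, $(\sigma(r)-\sigma(r'))^2\le\lambda(r-r')^2/2$. For the $u$ nearest to $f_h$, the sum on the right is therefore at most $2\lambda/T$. Set $g_{t,h}=\sigma^{-1}(q_t)\in[-2,2]$. This multiplies the squared error by at most $\kappa^2$. Summing over $h$ proves the lemma. ∎

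The same proof applies to cardinal labels with parameter $f(\tau)-b$. The class $\mathcal F_h-[-1,1]$ has a $2/T$-cover of log-size at most $d_{C,h}+\log T$. So one can predict $f(\tau)-b$ online by vectors in $[-2,2]^p$, with expected total squared error at most

$$2\kappa^2\sum_h(d_{C,h}+\log T+\lambda).\tag{3}$$

## B Proofs for the Reductions

Fix an epoch and condition on everything before it. Put

$$\Delta=V^\star-V(\mu),\qquad b=\mathbb E_{\tau'\sim\mathbb P^\mu}f(\tau')\in[-1,1]^p.$$

In the general case, let $c^\circ=b$ and let $c^\star$ be a nearest point of $\mathcal C$. In the baseline-free case, let $c^\circ=c^\star=0$. In both cases $\|c^\star-c^\circ\|^2\le1/(400\lambda n)$, and the guarantee of Alg applies to labels with parameter $f(\tau)-b+c^\circ$.

For a run, let $\nu\le\ell$ be the number of steps executed and $\widehat G$ its final score. Define

$$G=\sum_{t\le\nu}\big(V(\pi_t)-V(\mu)\big),\qquad W=|\widehat G-G|,\qquad Y=\sum_{t\le\nu}\|(g_t-\bar f)(\tau_t,\tau_t')\|^2.$$

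Since the reward model is shared, the sum of $\mathbb EY$ over all runs of the epoch is at most $d$.

### B.1 Simulating Cardinal Feedback

**Lemma 2 (Simulation).** *Consider a run with $c=c^\star$, and condition on everything before it. Let $P$ be the joint law of all random variables of the run. Let $P^\circ$ be their law if the synthetic labels instead have parameter $y_t^\circ=f(\tau_t)-b+c^\circ$. For any $\ell\le n$, with or without the abort rule,*

$$\mathrm{TV}(P,P^\circ)\le\tfrac1{10}+200\lambda\,\mathbb E_PY.$$

*Proof.* Define

$$y_t=c^\circ+\mathbb E_{\tau'\sim\mathbb P^\mu}\,g_t(\tau_t,\tau'),\qquad Z_t=\sum_{s\le t}\|y_s-y_s^\circ\|^2,\qquad z=\frac1{200\lambda}.$$

The vectors $\hat y_t,y_t,y_t^\circ$ lie in $[-3,3]^p$. The quantity $Z_t$ is determined before the $t$-th synthetic labels are drawn.

We have $y_t-y_t^\circ=\mathbb E_{\tau'}(g_t-\bar f)(\tau_t,\tau')$. Given the past, $g_t$ and $\tau_t$, the trajectory $\tau_t'$ has law $\mathbb P^\mu$. Jensen's inequality thus gives $\mathbb E_PZ_\nu\le\mathbb E_PY$.

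Define two hybrid laws. While $Z_t\le z$, the law $P_1$ uses parameter $\hat y_t$ and the law $P_2$ uses $y_t$. Once $Z_t>z$, both use $y_t^\circ$.

The processes $P$ and $P_1$ can be coupled to agree until $Z_t$ exceeds $z$. By Markov's inequality,

$$\mathrm{TV}(P,P_1)\le P(Z_\nu>z)\le200\lambda\,\mathbb E_PY.$$

Under $P_2$ the bank is never used, so it is independent of all other variables of the run. Each coordinate of $g_t$ lies in $[-2,2]$, and so has variance at most $4$. The chain rule for KL divergence and Assumption 1 give

$$\mathrm{KL}(P_2\|P_1)\le\lambda\,\mathbb E_{P_2}\sum_{t\le\nu}\|y_t-\hat y_t\|^2\le\lambda\ell\Big(\|c^\star-c^\circ\|^2+\frac{4p}w\Big)\le\frac1{200}.$$

Similarly,

$$\mathrm{KL}(P_2\|P^\circ)\le\lambda\,\mathbb E_{P_2}\sum_{t\le\nu}\|y_t-y_t^\circ\|^2\,\mathbf 1\{Z_t\le z\}\le\lambda z=\frac1{200}.$$

By Pinsker's inequality, each of these two pairs is within $1/20$ in total variation. The triangle inequality finishes the proof. ∎

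### B.2 Accuracy of the Scores

**Lemma 3.**

1. *For each $c$, the average of $\mathbb EW$ over its $m$ runs is at most $3p\sqrt n$.*
2. *Consider $J$ successive blocks of at most $s$ duels against $\mu$, scored by one reward model. Let $\mathcal E$ be the maximum over blocks of the absolute difference between the total score and $\sum_t(V(\pi_t)-V(\mu))$. Then $\mathbb E\mathcal E\le3p\sqrt{s(d+\log2J)}$.*

*Proof.* The score of one duel equals

$$V(\pi_t)-V(\mu)+\xi_t+\sum_h(g_{t,h}-\bar f_h)(\tau_t,\tau_t'),$$

where $\xi_t=\sum_h\bar f_h(\tau_t,\tau'_t)-(V(\pi_t)-V(\mu))$. The $\xi_t$ are martingale differences. Conditionally, each has variance at most $2p^2$ and lies in an interval of length $4p$.

For one run, Cauchy–Schwarz gives $\mathbb EW\le p\sqrt{2\ell}+\sqrt{p\ell\,\mathbb EY}$. By concavity, the average over $m$ runs is at most $p\sqrt{2\ell}+\sqrt{p\ell d/m}\le3p\sqrt n$.

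In a block, $\sum_t\xi_t$ is sub-Gaussian with variance proxy $4p^2s$, by Hoeffding's lemma. The expected maximum of $J$ such absolute values is at most $\sqrt{8p^2s\log2J}$. In every block, the prediction errors sum to at most $\sqrt{ps}$ times the square root of the total squared error over all blocks. Hence

$$\mathbb E\mathcal E\le\sqrt{8p^2s\log2J}+\sqrt{psd}\le3p\sqrt{s(d+\log2J)}.\qquad∎$$

### B.3 Improving the Reference Policy

**Lemma 4 (Contraction).** *The suboptimality $\Delta'$ of the next reference satisfies $\mathbb E\Delta'\le\Delta/4+2L/\ell$.*

*Proof.* Before the last step of a run, its score is at least $-L$. One step changes the score by at most $2p$. So every run satisfies

$$G\ge-L-2p-W.\tag{4}$$

Call a run *good* if $\sum_{t\le\nu}(V^\star-V(\pi_t))\le20R$ and $W\le60p\sqrt n$. A good run has $G\ge\nu\Delta-20R$, and hence $\widehat G\ge-L$. It is therefore not aborted, so $\nu=\ell$ and $G\ge\ell\Delta-L$. Together with (4), this shows that every run satisfies

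$$G\ge\ell\Delta\,\mathbf 1\{\text{good}\}-L-2p-W.\tag{5}$$

Now consider the $m$ runs with $c=c^\star$. Under $P^\circ$, the copy of Alg sees an initial segment of an exact cardinal interaction. Regret increments are nonnegative, so its regret exceeds $20R$ with probability at most $1/20$. By Lemma 2, Lemma 3 and Markov's inequality, the average probability that one of these runs is not good is at most

$$\frac1{20}+\frac1{10}+\frac{200\lambda d}m+\frac1{20}\le\frac14.$$

Let $G_c$ be the sum of $G$ over the runs of $c$. From (5) and Lemma 3,

$$\mathbb EG_{c^\star}\ge m\big(\tfrac34\ell\Delta-L-5p\sqrt n\big).$$

The padded mixture for $c$ has value exactly $V(\mu)+G_c/(m\ell)$. Apply the second part of Lemma 3 with one block for each $c$ and $s=m\ell$. The selected $\hat c$ satisfies $G_{\hat c}\ge G_{c^\star}-2\mathcal E$, and the choice of $m$ gives $\mathbb E\mathcal E\le mp\sqrt n$. Therefore

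$$\mathbb E\Delta'\le\frac\Delta4+\frac{L+7p\sqrt n}\ell\le\frac\Delta4+\frac{2L}\ell.\qquad∎$$

### B.4 Putting It All Together

**Proof of Theorem 1.** A run uses at most $w+\ell\le1602\lambda p\ell$ duels. The values of $\ell$ sum to at most $2n$, so all epochs finish within $Kn\le T$ duels.

We claim that the reference of epoch $\ell$ has $\mathbb E\Delta\le8L/\ell$. For $\ell=1$ this holds because $\Delta\le2p$. If it holds for $\ell$, Lemma 4 gives $\mathbb E\Delta'\le4L/\ell=8L/(2\ell)$. In particular, the final reference has $\mathbb E\Delta\le8L/n$, so step 3 costs at most $8LT/n$.

The dueling regret of a run is $(w+\nu)\Delta-G/2$. By (4), this is at most $1602\lambda p\ell\Delta+(L+2p+W)/2$. By Lemma 3 and the claim, the expected regret of an epoch is at most

$$Jm\,(1602\lambda p\cdot8L+L)\le5KL.$$

There are at most $\log_22n$ epochs. ∎

**Proof of Theorem 2.** Fix any $\mu$. Perform the runs of one epoch with $\ell=n$ and no abort rule. For each $c$, let $\pi_c$ be the output of a uniformly random one of its runs. By Lemma 2, $\pi_{c^\star}$ fails to be $\varepsilon$-optimal with probability at most $1/20+1/10+200\lambda d/m\le1/5$.

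Reset the reward model. Duel each $\pi_c$ against $\mu$ for $s=\lceil mp^2/\varepsilon^2\rceil$ rounds, and return the policy with the largest total score. Lemma 3 gives $\mathbb E\mathcal E/s\le\varepsilon/20$, so $\mathcal E/s\le\varepsilon/2$ with probability at least $9/10$. The returned policy is thus $2\varepsilon$-optimal with probability at least $7/10$. The number of duels is at most $Kn/2+Js\le K(n+p/\varepsilon^2)$. ∎

**Proof of Theorem 3.** Use Algorithm 1 with $J=1$ and no banks, taking Alg to be the dueling algorithm. Use the cardinal predictor from (3) as the reward model. Let $b_0$ be the unknown baseline.

When a copy proposes $(\pi_{t,1},\pi_{t,2})$, play $\pi_{t,1}$, $\pi_{t,2}$ and $\mu$ in three episodes. Let $u_{t,i}$ be the prediction for the $i$-th trajectory $\tau_{t,i}$, made before its labels are seen. Give the copy the first two trajectories, with synthetic labels of parameter $u_{t,1}-u_{t,2}$. Score the step by the sum of the coordinates of $(u_{t,1}+u_{t,2})/2-u_{t,3}$. Both vectors are first clipped to $[-2,2]^p$.

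Let $\pi_t$ be the even mixture of $\pi_{t,1}$ and $\pi_{t,2}$, and redefine

$$Y=2\sum_{t\le\nu}\sum_{i=1}^3\|u_{t,i}-f(\tau_{t,i})+b_0\|^2.$$

The baseline cancels in both vectors. By Cauchy–Schwarz, $Y$ bounds the total squared error of each of them. By (3), the sum of $\mathbb EY$ over an epoch is at most $d$.

The proof of Lemma 2 now applies with $y_t^\circ=\bar f(\tau_{t,1},\tau_{t,2})$ and with $y_t=\hat y_t$ equal to the synthetic parameter, so that $P_1=P_2$. Under $P^\circ$, the copy sees an exact dueling interaction, whose regret is $\sum_t(V^\star-V(\pi_t))$. The noise in the score obeys the same range and variance bounds as before, so Lemmas 3 and 4 hold.

The three episodes cost $2(V^\star-V(\pi_t))+\Delta$. This is at most four times the regret of the duel $(\pi_t,\mu)$. All epochs take at most $6mn\le Kn$ episodes, after which we play $\mu$. The proof of Theorem 1 gives the bound. ∎

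**Proof of Corollary 1.** Let $n$ be the least multiple of $N(\varepsilon)$ that is at least $p^2/\varepsilon^2$. Restarting the cardinal algorithm gives $R=\varepsilon n$, so $L\le80\varepsilon n$. Take the least $T$ with $T\ge Kn\log_22n$. Theorem 1 gives regret at most $1040\varepsilon T$, and Lemma 1 gives $K=\widetilde O(n^{p/2}\log|\mathcal F|)$. The other two bounds follow in the same way from Theorems 1 and 3 with $J=1$. ∎

**Proof of Corollary 2.** Take the largest $n$ with $Kn\le T$. If there is none, the trivial bound $2pT$ suffices. Otherwise, Theorem 1 gives regret $\widetilde O(T\sqrt{D/n})$. In general $n=\widetilde\Omega((T/d)^{2/(p+2)})$, and in the baseline-free case $n=\widetilde\Omega(T/d)$. ∎

## C Proofs for the Lower Bound

### C.1 The Construction for Theorem 4

Let $k=\lceil\sqrt n\rceil$, $D=\lceil\gamma^2n\rceil$ and $r=\log_2d$. Let $\mathbb F$ be the field with $16d^2$ elements. Fix a map $\chi:\mathbb F\to\{\pm1\}$ that takes each value equally often.

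A model is indexed by a triple

$$\theta=(j,i,a)\in\Theta:=[k]^p\times\{0,1\}^r\times[D]$$

and a polynomial $\phi$ over $\mathbb F$ of degree less than $d$. Thus $\log|\mathcal F|=O(d\log d+p\log n)$.

The first action of an episode is either an *arm* $\theta'\in\Theta$ or a *probe* $(j',l)\in[k]^p\times[r]$. Whatever the action, the next state is a uniformly random *signal state* $(x,\zeta)\in\mathbb F\times\{\pm1\}$ with probability $1/n$, and a blank state otherwise. The state then stays fixed, and later actions have no effect. Labels are given at the last $p$ steps.

Let $v_h=1/4+j_h/(4k)\in(1/4,1/2]$. Set $f_h(\tau)=v_h$ for all $h$ and $\tau$, with two exceptions:

- If $\tau$ starts with the arm $\theta$, then $f_1(\tau)=v_1+\gamma$.
- If $\tau$ starts with a probe $(j,l)$ with $i_l=1$ and reaches $(x,\zeta)$, then $f_1(\tau)=v_1+\frac12\zeta\chi(\phi(x))$.

All rewards lie in $[-1,1]$. Since $\zeta$ is a uniform sign, the arm $\theta$ is better than every other first action by exactly $\gamma$.

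### C.2 Learning from Ratings

The learner finds $j$, $i$ and $a$ in turn. By Chernoff and Hoeffding bounds, each stage below succeeds with probability at least $1-\delta/3$.

**Finding $j$.** Play any probe and keep the episodes that reach the blank state. Their $h$-th label has mean $\sigma(v_h)$. The possible means are at least $1/(20k)$ apart, so $O(n\log(2p/\delta))$ episodes determine $j$.

**Finding $i$.** For each $l$, play the probe $(j,l)$ and keep the episodes that reach a signal state. For every $\phi$, their first labels are independent with mean

$$\frac{\sigma(v_1+i_l/2)+\sigma(v_1-i_l/2)}2=\frac12+\frac{\sinh v_1}{2\big(\cosh v_1+\cosh(i_l/2)\big)}.$$

Since $v_1\in[1/4,1/2]$, the two possible means differ by at least an absolute constant. So $O(n\log(2r/\delta))$ episodes determine $i_l$.

**Finding $a$.** Play each arm $(j,i,a')$ for $O(\gamma^{-2}\log(2D/\delta))$ episodes. The mean first label of the best arm exceeds the others by at least $\gamma/5$, so this determines $a$.

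Since $D\gamma^{-2}\le2n$, the total is $O(n\log d\cdot\log(pnd/\delta))$. This proves part 1 of Theorem 4.

### C.3 Learning from Comparisons

Fix a dueling algorithm and $T\le dn^{1+p/2}/64\le k^pdn/64$. Draw $\theta$ and $\phi$ uniformly. By conditioning on its random seed, we may assume that the algorithm is deterministic. Consider three laws on transcripts of $T$ duels:

- $P_\theta$ is the true law for $\theta$, averaged over $\phi$.
- $P'_\theta$ is the law when $\chi(\phi(x))$ is replaced by a fresh hidden uniform sign in each episode.
- $P_0$ is the law when all labels are fair coins.

Let $N_\theta$ count the episodes, among all $2T$, that start with the arm $\theta$.

**Comparing $P'_\theta$ with $P_0$.** The baselines cancel in every duel, and $\mathbb E\sigma(Z)=1/2$ for every symmetric random variable $Z$. Under $P'_\theta$, all labels are therefore conditionally fair, except for the first label of a duel that involves the arm $\theta$. That label has mean $1/2+u$ with $|u|\le\gamma/4$, and

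$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+u)\big)=-\tfrac12\log(1-4u^2)\le\gamma^2/4.$$

So $\mathrm{KL}(P_0\|P'_\theta)\le\gamma^2\,\mathbb E_0N_\theta/4$. We average as in Auer et al. (2002), using $\sum_\theta N_\theta\le2T$ and the inequalities of Pinsker and Jensen:

$$\frac1{|\Theta|}\sum_\theta\mathrm{TV}(P_0,P'_\theta)\le\sqrt{\frac{\gamma^2T}{4|\Theta|}}.\tag{6}$$

As $|\Theta|=k^pdD\ge k^pd\gamma^2n$, this is at most $1/16$.

**Comparing $P_\theta$ with $P'_\theta$.** Call an episode a *$j$-signal* if it starts with a probe $(j,\cdot)$ and reaches a signal state. Let $B_j$ be the event that there are more than $d$ such episodes, or that two of the first $d$ have the same $x$.

The values of $\phi$ at any $d$ distinct points are independent and uniform, by polynomial interpolation (Joffe, 1974). The likelihood of a transcript depends on $\phi$ only through the signs $\chi(\phi(x))$ at its $j$-signals. Outside $B_j$, these signs are independent and uniform. Hence $P_\theta$ and $P'_\theta$ assign the same probability to every transcript outside $B_j$.

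Under $P_0$, the expected number of $j$-signals, summed over $j$, is at most $2T/n$. Their values of $x$ are independent and uniform. Markov's inequality and a union bound give

$$\frac1{k^p}\sum_jP_0(B_j)\le\frac{2T}{k^pdn}+\frac{d^2}{2|\mathbb F|}\le\frac1{16}.$$

**Conclusion.** Let $(E_\theta)_{\theta\in\Theta}$ be events such that every transcript lies in all but at most one of them. Then

$$P_\theta(E_\theta)\ge P'_\theta(E_\theta\setminus B_j)\ge P_0(E_\theta)-P_0(B_j)-\mathrm{TV}(P_0,P'_\theta).$$

Since $|\Theta|\ge8$, the average of the right side over $\theta$ is at least $7/8-1/16-1/16=3/4$.

First take $E_\theta=\{N_\theta\le T\}$. The expected dueling regret equals $\frac\gamma2\mathbb E(2T-N_\theta)$, so its average over the models is at least $3\gamma T/8$.

Next let $E_\theta$ be the event that the returned policy starts with $\theta$ with probability at most $1/2$. On this event, the policy is at least $\gamma/2$-suboptimal. This proves part 2 of Theorem 4. ∎

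### C.4 Proof of Proposition 1

**Upper bound.** Store one trajectory $\tau_0$, and run one copy of Alg for each $c\in\mathcal C$. We generate its labels by the two-coin method (Gonçalves et al., 2017). To produce the $h$-th label for $\tau$, request the $h$-th label on $(\tau,\tau_0)$. Accept an answer of $1$ with probability $\sigma(c_h)$, and an answer of $0$ with probability $\sigma(-c_h)$. Repeat until an answer is accepted.

This takes at most $1+e$ requests in expectation, and multiplies the odds by $e^{c_h}$. The accepted labels thus have parameter exactly $f(\tau)-f(\tau_0)+c$. For the $c$ nearest to $f(\tau_0)$, the KL divergence from a true cardinal interaction is at most $1/400$. That copy returns an $\varepsilon$-optimal policy with probability at least $9/10$.

We evaluate the $J$ outputs by inverse binomial sampling (DeGroot, 1959). Let $X$ count the failures before the first success of a coin with success probability $q$. Then

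$$\mathbb E\sum_{s=1}^X\frac1s=\sum_{s\ge1}\frac{(1-q)^s}s=-\log q.$$

Applying this to both answers gives an unbiased estimate of $\log\frac q{1-q}=\bar f_h(\tau,\tau_0)$. Its variance and expected cost are $O(1)$, because $q\in[\sigma(-2),\sigma(2)]$.

Each episode therefore yields an unbiased estimate of $V(\pi)-\sum_hf_h(\tau_0)$ with variance $O(p^2)$. With $O(p^2\varepsilon^{-2}\log2J)$ episodes per output, the median of means estimates all $J$ values within $\varepsilon/2$, with probability at least $9/10$. Return the output with the largest estimate.

**Lower bound.** In Appendix C.1, delete $i$, $\phi$ and the second exception, and keep one probe. The cardinal learner skips its second stage. Now $|\Theta|=k^pD\ge4$ and $P_\theta=P'_\theta$. Let $T$ count the requested labels, and let $N_\theta$ count the appearances of the arm $\theta$ in them. Then (6) still holds, and is at most $1/16$ for $T\le n^{1+p/2}/64$. On some model, the returned policy is at least $\gamma/2$-suboptimal with probability at least $3/4-1/16$. ∎

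## D Proofs for Eluder Classes

### D.1 The Lower Bound in Theorem 5

Let $k=2^H$ be the least power of two with $k^3\ge T$, so that $8\le k\le2T^{1/3}$. With one state and two actions, identify the trajectories with $x\in[k]$. Put $\gamma=1/(7k)$, and let $\mathcal F$ consist of the functions

$$f^{j}(x)=\gamma\big(6j+\mathbf 1\{x=j\}\big),\qquad j\in[k].$$

For $j\ne j'$, every value of $|f^j-f^{j'}|$ lies within $\gamma$ of $6\gamma|j-j'|$. The largest value is thus at most $7/5<\sqrt2$ times the smallest. No point can then be independent of two predecessors, so $\dim_E(\mathcal F,\omega)\le2$ for every $\omega>0$.

On the other hand, $\bar f^j(x,x')=\gamma(\mathbf 1\{x=j\}-\mathbf 1\{x'=j\})$. The argument for (6), with $\Theta=[k]$, gives

$$\frac1k\sum_j\mathrm{TV}(P_0,P_j)\le\sqrt{\frac{\gamma^2T}{4k}}\le\frac1{14}.$$

The average of $P_j(N_j\le T)$ is therefore at least $7/8-1/14>3/4$. So the average expected regret is at least $3\gamma T/8\ge T^{2/3}/40$. ∎

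For Remark 4, consider the pairs $(x,k)$ for $x=1,\dots,k-2$. The functions $\bar f^x$ and $\bar f^{k-1}$ agree on all pairs before $(x,k)$, and differ by $\gamma$ on it. Hence $\dim_E(\bar{\mathcal F},\gamma/2)\ge k-2$, which is unbounded.

### D.2 The Upper Bound in Theorem 5

We build a baseline-free cardinal algorithm with regret of order $n^{2/3}$, and then apply Theorem 1. We use the point-mass case of Lemma 41 of Jin et al. (2021).

**Fact.** *Let $\psi_1,\dots,\psi_k\in\mathcal F_h-\mathcal F_h$, with $k\le T$. If $\sum_{s<t}\psi_t(x_s)^2\le\beta$ for all $t$, then $\sum_t|\psi_t(x_t)|=O(\sqrt{d_E\beta k}+d_E)$.*

**Lemma 5.** *Let $n\le T$ and $\beta\ge1$. Let $u^\star,u^1,\dots,u^n\in\mathcal F_h-[-1,1]$ satisfy $\sum_{s<t}(u^t-u^\star)(\tau_s)^2\le\beta$ for all $t$. Then*

$$\sum_{t\le n}|(u^t-u^\star)(\tau_t)|=O\big(\sqrt{d_E\beta}\,n^{2/3}\big).$$

*Proof.* Write $u^t=f^t-b_t$. Partition $[-1,1]$ into $O(1/\eta)$ intervals of length at most $\eta=n^{-1/3}$. Let $I$ be the set of times at which $b_t$ lies in one fixed interval. If $I$ is nonempty, let $t'$ be its last element. For $t\in I$, put

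$$\psi_t=f^t-f^{t'}=(u^t-u^\star)-(u^{t'}-u^\star)+(b_t-b_{t'}).$$

Then $\sum_{s\in I,\,s<t}\psi_t(\tau_s)^2\le6\beta+3\eta^2|I|$. Also $\sum_{t\in I}|(u^{t'}-u^\star)(\tau_t)|\le\sqrt{\beta|I|}+4$. The Fact and the triangle inequality give

$$\sum_{t\in I}|(u^t-u^\star)(\tau_t)|=O\big(\sqrt{d_E\beta|I|}+\eta\sqrt{d_E}\,|I|+d_E\big).$$

Summing over the intervals by Cauchy–Schwarz gives $O(\sqrt{d_E\beta}\,n^{2/3}+d_En^{1/3})$. If $d_E\le n^{2/3}$, the first term dominates. Otherwise the trivial bound $4n$ suffices. ∎

Run POR-UCRL (Kausik et al., 2024) for $n\le T$ episodes on the classes $\mathcal F_h-[-1,1]$, with true reward $u^\star=f-b$. This algorithm keeps a least-squares confidence set for each reward coordinate and an $\ell_1$ confidence ball for each transition row. It plays a policy $\pi_t$ that is optimal for the most optimistic model $(\mathbb P_t,u^t)$ in these sets.

Two standard facts hold with probability at least $1-1/T$:

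- Each reward set contains $u^\star_h$, and all its members $u$ satisfy $\sum_{s<t}(u-u^\star_h)(\tau_s)^2\le\beta=\widetilde O(d_C)$. This is the least-squares bound of Russo and Van Roy (2013), applied to $\sigma\circ u$.
- Each transition ball contains the true row, and has radius $\widetilde O(\sqrt{S/v})$ after $v$ visits (Jaksch et al., 2010).

The failure event contributes $O(p)$ to the expected regret. On its complement, optimism bounds the regret of episode $t$ by

$$\big[V_{\mathbb P_t,u^t}(\pi_t)-V_{\mathbb P,u^t}(\pi_t)\big]+\big[V_{\mathbb P,u^t}(\pi_t)-V_{\mathbb P,u^\star}(\pi_t)\big],$$

where subscripts indicate the model used to compute the value.

The first bracket is at most $4p\,\mathrm{TV}(\mathbb P_t^{\pi_t},\mathbb P^{\pi_t})$. By a step-by-step coupling, this is at most $2p$ times the expected sum of the $\ell_1$ errors of the visited rows. Summing the radii over visits gives $\widetilde O(\mathrm{poly}(H,S,A)\sqrt n)$.

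The second bracket is the conditional expectation of $\sum_h(u^t_h-u^\star_h)(\tau_t)$, to which Lemma 5 applies. We obtain the baseline-free guarantee

$$R=\widetilde O\big(p\sqrt{d_Ed_C}\,n^{2/3}+\mathrm{poly}(H,S,A)\sqrt n\big).$$

Apply Theorem 1 with $J=1$, so that $K=\widetilde O(p^2d_C)$ by Lemma 1. If $T<K$, the trivial bound $2pT$ suffices. Otherwise take $n=\lfloor T/K\rfloor$. The dueling regret is $\widetilde O(K(R+p\sqrt n))$, which is the stated bound. ∎
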